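\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A universal internal representation\\ for data of bounded susceptibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie and Marsili have proposed to model understanding as learning with an internal representation that is chosen before any data is seen. We ask how large this representation must be, if a single learned layer has to turn it into the data.

We construct one distribution on polynomially many binary units from which a logistic layer generates, to a fixed accuracy $\eps$ per coordinate, every distribution on $m$ bits that has no phase transition when it is gradually denoised. By this we mean that its susceptibility stays below a constant $\chi$ along all but a small fraction of the denoising paths. No parametric form is assumed. The representation depends only on $m$, $\chi$ and $\eps$, and the degree of the polynomial depends only on $\chi$ and $\eps$.

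Conversely, for $\chi\ge3$ and $\eps\le1/24$, every fixed representation with this property has a size exponential in $\min(\chi,m)$ and in $\min(1/\eps,m)$.

Polynomially many samples suffice to learn the weights. If the susceptibility is bounded in every external field, they can be found by a deterministic polynomial time algorithm, and they are stable under small changes of the data distribution.
\end{abstract}

\begin{quote}
``Nothing is in the intellect that was not first in the senses, except the intellect itself''\\
\rightline{(Gottfried W. Leibniz)}
\end{quote}

A generative network can store what it learns in two places: in the distribution of its hidden states, and in the weights that lead from these states to the data. Xie and Marsili~\cite{XM} suggested using only the second. They fix the hidden distribution once and for all, train one layer, and take this as a model of understanding. Their hidden distribution is the Hierarchical Feature Model (HFM), which they obtain from the principle of maximal relevance~\cite{MR}. Their experiments indicate that training can then be deterministic, that features can be added without relearning, and that the weights vary little with the data. They end with the hypothesis, pursued in Ref.~\cite{OC}, that deep layers host a universal, data-independent representation.

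Before asking whether such a representation emerges, one would like to know that it exists. Without a limit on size this is easy, because one can reserve hidden units for each of the $2^m$ visible configurations. Universal approximation theorems for shallow stochastic networks also use exponentially many units~\cite{MM}. The real question is whether a representation of {\em polynomial} size can serve a class of data that is not tied to any model. In supervised learning, fixed features are known to be much weaker than learned ones~\cite{YS}. A generative machine has more freedom, because nobody prescribes which hidden state goes with which data point.

We show that the answer is yes for data without phase transitions. Imagine that a data point is observed through Gaussian noise which is slowly removed. The posterior distribution is a spin system in a random field, and its susceptibility is the largest eigenvalue of its covariance matrix. Theorem~\ref{thm:main} gives a single representation, of polynomial size at fixed accuracy per coordinate, that serves all data whose susceptibility stays bounded along most such paths. Theorem~\ref{thm:lower} shows that no fixed representation of polynomial size can dispense with a bound on the susceptibility, or replace accuracy per coordinate by a small total error. Theorem~\ref{thm:train} shows that, if the bound holds in all fields, training can be deterministic, efficient and stable.

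The assignment of hidden states to data that we use is Eldan's stochastic localisation~\cite{Eldan,EAM}. Phase transitions along this process are a known obstacle to sampling~\cite{EAMS,Ghio}. When the covariance is bounded in {\em all} fields, the map from noise to data is Lipschitz, as in the work of Mikulincer and Shenfeld~\cite{MS}, and it is then close to a polynomial of low degree. Under our hypothesis there is no such Lipschitz bound, and the main work is to do without it. We use a modified, discrete form of the chaos expansion of Veretennikov and Krylov~\cite{VK}. The training algorithm also needs polynomial approximation under the law of the noisy data. The closest results of this kind are Refs.~\cite{BK,GR} for log-concave measures and Ref.~\cite{CGMV} for Gibbs measures\footnote{Learning under a uniform bound on the covariance of tilted measures is also studied in Ref.~\cite{LS}. Our subject is the restriction to one learned layer over a fixed hidden distribution.}.

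The results are stated in Sections~\ref{sec:rep} and~\ref{sec:train}, and compared with the proposal of Ref.~\cite{XM} in Section~\ref{sec:disc}. The theorems are proved in the Appendices.

\section{Single layer networks with a fixed representation}
\label{sec:rep}

We use the architecture of Ref.~\cite{XM}, written for spins\footnote{Passing from $\{0,1\}$ to $\{\pm1\}$ is a linear change of the parameters. Logarithms are natural, and $|\cdot|$ is the Euclidean norm of a vector or of an array. For the square matrices $C$, $J$ and $G_r$ below, $\|\cdot\|$ is the operator norm.}. The visible layer is $\bx\in\{\pm1\}^m$, with $m\ge2$. The hidden layer $\bs\in\{\pm1\}^n$ has a fixed distribution $p(\bs)$, which is the representation. The machine generates $p(\bx|\theta)=\sum_\bs p(\bx|\bs,\theta)p(\bs)$, where
\begin{equation}
\label{eq:layer}
p(\bx|\bs,\theta)=\prod_{j=1}^m\frac{e^{h_j(\bs)x_j}}{2\cosh h_j(\bs)},\qquad h_j(\bs)=a_j+\sum_{i=1}^n s_iw_{i,j}\,.
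\end{equation}
Only $\theta=(a,w)$ may depend on the data distribution $P$.

We measure errors in two ways. The first is $D_{KL}(P\|p(\cdot|\theta))/m$, the log-likelihood lost per coordinate. The second is the transport distance $\bar d(P,P')$. This is the smallest expected fraction of coordinates in which $\bx$ and $\bx'$ differ, over all couplings of $\bx\sim P$ and $\bx'\sim P'$.

\subsection{Data without phase transitions}

For a field $y\in\mathbb{R}^m$ let
\[
Z(y)=\sum_\bx P(\bx)e^{y\cdot\bx},\qquad P_y(\bx)=\frac{P(\bx)e^{y\cdot\bx}}{Z(y)}\,.
\]
The mean of $P_y$ is $b(y)=\nabla\log Z(y)$ and its covariance is $C(y)=\nabla b(y)$. We call $\|C(y)\|$ the susceptibility. Draw $\bx\sim P$ and an independent standard Brownian motion $W_t$ in $\mathbb{R}^m$, and define the {\em denoising path}
\[
y_t=t\bx+W_t\,.
\]
Given the path up to time $t$, the posterior distribution of $\bx$ is $P_{y_t}$. Our hypothesis is
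\begin{equation}
\label{eq:path}
\Prob\Big\{\max_{0\le t\le T}\|C(y_t)\|>\chi\Big\}\le\eta\,.
\end{equation}
Here $\chi$, $T$ and $\eta$ will not depend on $m$, and nothing is assumed about the exceptional paths. Conditions of this type were used in Ref.~\cite{HMRW} to sample from spin glasses.

A stronger condition, familiar from the study of Markov chains~\cite{CE}, is
\begin{equation}
\label{eq:unif}
\|C(y)\|\le\chi\qquad\hbox{for all } y\in\mathbb{R}^m .
\end{equation}
It holds for Ising models whose interaction matrix has its spectrum in an interval of length $1-1/\chi$~\cite{EKZ}. It passes to marginals, and hence it holds for weakly coupled Restricted Boltzmann Machines (RBMs). It also holds for Ising ferromagnets with bounded zero-field susceptibility~\cite{DSS} and, with $\chi=4$, for the uniform distribution on the bases of any matroid~\cite{AOV}.

Condition~(\ref{eq:unif}) can fail because of a single metastable state of tiny weight, which a suitable field brings to coexistence. Condition~(\ref{eq:path}) only involves the fields that the data itself produces\footnote{For instance, let $P=(1-\pi)P_0+\pi P_1$, where $P_0$ satisfies Eq.~(\ref{eq:unif}) and $P_1$ is arbitrary. The posterior weight $\pi_t$ of $P_1$ is a martingale, and $\|C(y_t)\|\le\chi+4m\pi_t$. By Doob's inequality, Eq.~(\ref{eq:path}) holds with $\chi+4$ in place of $\chi$ and with $\eta=m\pi$.}.

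\subsection{The representation}

Fix integers $R$ and $L$. Take independent uniform spins $\sigma_{r,i,l}$, with $r\le R$, $i\le m$ and $l\le L$. We call the $Lm$ spins with a given $r$ a {\em slice}. The hidden units are all the non-empty products that contain at most one spin from each slice:
\begin{equation}
\label{eq:rep}
(1,\bs)=(1,\sigma_1)\otimes(1,\sigma_2)\otimes\cdots\otimes(1,\sigma_R)\,.
\end{equation}
So $n=(1+Lm)^R-1$, and $p(\bs)$ is uniform on $2^{RLm}$ states. The {\em level} of a unit is the last slice that it involves.

Throughout the paper $\chi\ge1$ and $0<\eps\le1/2$. We write
\[
\kappa=\eps^{-c\chi},
\]
where $c$ is a sufficiently large absolute constant.

\begin{theorem}
\label{thm:main}
There are $R$, $L$, $T\le c\log(1/\eps)$ and $\eta\ge1/\kappa$, which depend only on $\chi$ and $\eps$, such that the representation~(\ref{eq:rep}) has $n\le m^\kappa$ units and the following property. For every $P$ that satisfies Eq.~(\ref{eq:path}) there are weights $\theta$, and a joint distribution $q(\bx,\bs)$ with marginals $P(\bx)$ and $p(\bs)$, such that
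\begin{equation}
\label{eq:main}
\E_q\left[-\log p(x_j|\bs,\theta)\right]\le\eps\qquad\hbox{for every } j\,.
\end{equation}
In particular $D_{KL}(P\|p(\cdot|\theta))\le\eps m$ and $\bar d(P,p(\cdot|\theta))\le\eps$.
\end{theorem}

The conditional distribution $q(\bs|\bx)$ maps the data {\em exactly} onto the prescribed representation, and one layer reconstructs the data from there. The last sentence of the theorem follows from Eq.~(\ref{eq:main}). Indeed, by the data processing inequality,
\[
D_{KL}\big(P\,\|\,p(\cdot|\theta)\big)\le D_{KL}\big(q\,\|\,p(\bs)p(\bx|\bs,\theta)\big)=-H_q[\bx|\bs]-\E_q\log p(\bx|\bs,\theta)\le\eps m\,.
\]
Also, a point generated from $\bs$ differs from $\bx$ in coordinate $j$ with probability $\E_q[1-p(x_j|\bs,\theta)]\le\eps$.

Data made of several phases, or classes, can be treated in the same way.

\begin{corollary}
For every $M$ there is a fixed representation with $M(n+1)$ units that achieves $D_{KL}\le\eps m+\log M$ for every mixture of $M$ distributions, each of which satisfies the hypothesis of Theorem~\ref{thm:main}.
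\end{corollary}

\begin{proof}
Draw a uniform label $k\le M$ independently of $\bs$. Take as hidden units the $M$ indicators of $k$ and their products with the bits $(1+s_i)/2$. One layer can then apply the weights of the $k^{\rm th}$ component whenever the label is $k$. The resulting distribution is at least $1/M$ times that of each component machine. The claim follows from the convexity of $D_{KL}$ in its first argument.
\end{proof}

\subsection{What no fixed representation can do}

\begin{theorem}
\label{thm:lower}
Let $p(\bs)$ be any distribution on $n$ hidden units. Suppose that for every $P$ satisfying Eq.~(\ref{eq:unif}) there are weights, of any magnitude, with $D_{KL}(P\|p(\cdot|\theta))\le\eps m$.
\begin{enumerate}
\item[(i)] If $\eps\le1/24$, then $n+1\ge2^{\min(\chi,m)/2-12}$.
\item[(ii)] If $\chi\ge3$, then $n+1\ge2^{\ell-14}/\ell^2$ for every integer $\ell$ with $2\le\ell\le\min\{m,1/(64\eps)\}$.
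\end{enumerate}
\end{theorem}

At a fixed small $\eps$, a representation of polynomial size therefore exists if $\chi$ is bounded, and it does not exist if $\chi/\log m\to\infty$. At a fixed $\chi\ge3$ and for large $m$, the logarithm of the optimal size lies between two powers of $1/\eps$, up to a factor $\log m$.

\section{Training machines with fixed $p(\bs)$}
\label{sec:train}

\subsection{The weights, one level at a time}
\label{sec:weights}

It is a standard fact of filtering theory (see e.g.~\cite{EAM}) that the denoising path solves
\begin{equation}
\label{eq:sde}
dy_t=b(y_t)\,dt+dB_t,\qquad y_0=0\,,
\end{equation}
where $B$ is a standard Brownian motion. Since $b$ is Lipschitz with constant at most $m$, both the path and $\bx=\lim_{t\to\infty} y_t/t$ are functions of $B$. The path is a Markov process with transition operator
\[
Q_uf(y)=\sum_\bx P_y(\bx)\,\E f(y+u\bx+W_u)\,.
\]
Let $\delta=T/R$, $t_r=r\delta$ and $g_r=(B_{t_r}-B_{t_{r-1}})/\sqrt\delta$. The $g_r$ are independent standard Gaussian vectors, whatever $P$ is. We shall approximate $x_j$ by a polynomial that is affine in each of them.

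A {\em word} $\alpha$ is a set of pairs $(r,i)$ with distinct values of $r$, and $g^\alpha=\prod_{(r,i)\in\alpha}g_{r,i}$. Let $\G=\{y:\|C(y)\|\le\chi\}$. Fix $j$. For words $\alpha$ that involve only slices after $r$, define functions $\phi_r^\alpha$ by going backwards in $r$:
\begin{equation}
\label{eq:rec}
\phi_R^\emptyset=b_j,\qquad \phi_{r-1}^\alpha=Q_\delta\phi_r^\alpha,\qquad \phi_{r-1}^{\alpha\cup\{(r,i)\}}=\sqrt\delta\,Q_\delta\big(1_\G\,\partial_i\phi_r^\alpha\big)\,.
\end{equation}
The factor $1_\G$ discards derivatives taken where the susceptibility is large. The weights of Theorem~\ref{thm:main} are defined by
\begin{equation}
\label{eq:field}
h_j(\bs)=\beta F_j(\tilde g),\qquad F_j(g)=\sum_\alpha\phi_0^\alpha(0)\,g^\alpha,\qquad \tilde g_{r,i}=\frac1{\sqrt L}\sum_{l=1}^L\sigma_{r,i,l}\,,
\end{equation}
with $\beta=\frac12\log(2/\eps)$. By Eq.~(\ref{eq:rep}), $h_j$ is an affine function of $\bs$, as required. The units are orthonormal under $p(\bs)$, so the Euclidean norm of the parameters of $h_j$ equals its $L^2$ norm. Appendix~\ref{app:main} shows that this norm is at most $2\beta$ and that $h_j$ is close to $\beta x_j$.

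\subsection{Maximum likelihood}

\begin{corollary}
\label{cor:ml}
Let $P$ satisfy the hypothesis of Theorem~\ref{thm:main}. Let $\hat\theta$ maximise the likelihood of $N\ge m^\kappa$ independent samples, under the constraint that the parameters of each $h_j$ have norm at most $2\beta$. Then $D_{KL}(P\|p(\cdot|\hat\theta))\le2\eps m$ with probability at least $1-e^{-m}$.
\end{corollary}

\begin{proof}
The constraint set has dimension $m(n+1)$, and on it $|h_j|\le2\beta\sqrt{n+1}$. Hence $\log p(\bx|\theta)$ is bounded and Lipschitz in $\theta$, with constants polynomial in $m$, $n$ and $\beta$. Apply Hoeffding's inequality at the points of a fine net. For $N$ above a fixed polynomial in $m$, $n$ and $1/\eps$, the empirical and expected log-likelihoods then differ by at most $\eps m/2$ everywhere, with the stated probability. This threshold is below $m^\kappa$ if $c$ is large enough. The constraint set contains the weights~(\ref{eq:field}), and the claim follows.
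\end{proof}

\subsection{A deterministic algorithm}
\label{sec:algo}

Corollary~\ref{cor:ml} says nothing about computing time. Under the stronger condition~(\ref{eq:unif}) the factor $1_\G$ equals one, and the recursion~(\ref{eq:rec}) can be carried out by linear regression. Fix a degree $D$, and proceed as follows for each $j$.

\bigskip
\begin{tabular}{p{0.9\textwidth}}
\hline
\textbf{Algorithm} Differentiate and regress\\
\hline
\textbf{Initialise:} $\tilde\phi_R$ is the least squares predictor of $x_j$ among polynomials of degree at most $D$ in $y_T$.\\
\textbf{Iterate:} for $r=R,\ldots,1$, $\tilde\phi_{r-1}$ is the least squares predictor of the vector $(\tilde\phi_r,\sqrt\delta\,\nabla\tilde\phi_r)(y_{t_r})$ among polynomials of degree at most $D$ in $y_{t_{r-1}}$. For $r=1$ this is the mean.\\
\textbf{Output:} the weights~(\ref{eq:field}), with $\tilde\phi_0$ in place of $\phi_0(0)$.\\
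\hline
\end{tabular}
\bigskip

\noindent
Averages over $\bx$ are taken on the training set, and the Gaussian averages over $W$ are done exactly. The algorithm thus uses no randomness, and it sees the data only through moments of order at most $2D$.

\begin{theorem}
\label{thm:train}
There is $D\le\kappa$, which depends only on $\chi$ and $\eps$, with the following properties. Let $P$ satisfy Eq.~(\ref{eq:unif}). Given $\lceil m^\kappa\rceil$ independent samples, the algorithm uses at most $m^{2\kappa}$ arithmetic operations. With probability at least $1-e^{-m}$, its output $\hat\theta$ satisfies the conclusions of Theorem~\ref{thm:main}.

Let $P'$ also satisfy Eq.~(\ref{eq:unif}), with $\bar d(P,P')\le1/\kappa$, and let $\hat\theta'$ be learned from $P'$ in the same way. Then, with probability at least $1-2e^{-m}$, we have $|\hat\theta-\hat\theta'|^2\le\eps m$, and a pair drawn from
\begin{equation}
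\label{eq:joint}
p(\bx,\bx')=\sum_\bs p(\bx|\bs,\hat\theta)\,p(\bx'|\bs,\hat\theta')\,p(\bs)
\end{equation}
differs in at most $3\eps m$ coordinates on average.
\end{theorem}

\section{Discussion}
\label{sec:disc}

\subsection{Properties of learning with a fixed representation}

Several of the properties discussed in Ref.~\cite{XM} now have precise counterparts.

\begin{description}
\item[Data independence] One representation serves all the distributions covered by Theorem~\ref{thm:main}, including those with interactions of arbitrary order. Everything that distinguishes them, at accuracy $\eps$, is stored in one layer of polynomially many weights.

\item[Hierarchy] The posterior mean is a martingale, so $Q_\delta b_j=b_j$ and $\phi_r^\emptyset=b_j$ for every $r$. At fixed $\delta$, $L$ and $\beta$, the weights~(\ref{eq:field}) of the units up to level $r$ therefore do not depend on how many levels follow. Adding a level refines the description and leaves the earlier weights unchanged.

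\item[Determinism and stability] Under Eq.~(\ref{eq:unif}), training needs neither a random initial condition nor Markov chain sampling. Two machines trained separately on close distributions give nearly the same meaning to a typical hidden state. How close the distributions must be does not depend on $m$.

\item[Relevance] The representation~(\ref{eq:rep}) is not the HFM, and we do not claim Theorem~\ref{thm:main} for the HFM. All the states of our representation have the same coding cost, so its relevance in the sense of Ref.~\cite{MR} is zero. Maximal relevance is thus not necessary for universality within a single phase.
\end{description}

\subsection{Outlook}

The exponent $\kappa$ is far too large for practical use. It grows exponentially with $\chi$, whereas Theorem~\ref{thm:lower} only forces $\log n$ to grow linearly, and we do not know which behaviour is the true one. We also do not know whether training can be made efficient under Eq.~(\ref{eq:path}) alone.

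The distributions used in Theorem~\ref{thm:lower} are built from random tables. It remains open whether a fixed representation of polynomial size can reproduce all RBMs of polynomial size, including the strongly coupled ones. Finally, we have shown that a data-independent representation exists for a large class of data. Whether the training of deep networks finds one is a separate question.

\begin{thebibliography}{99}
\bibitem{XM} R.~Xie and M.~Marsili. A simple probabilistic neural network for machine understanding. arXiv:2210.13179.
\bibitem{MR} M.~Marsili and Y.~Roudi. Quantifying relevance in learning and inference. {\em Phys. Rep.} 963, 2022.
\bibitem{OC} C.~Orientale Caputo, E.~Seiffert, E.~Frausin and M.~Marsili. Absolute abstraction: a renormalisation group approach. arXiv:2407.01656.
\bibitem{MM} T.~Merkh and G.~Mont\'ufar. Stochastic feedforward neural networks: universal approximation. arXiv:1910.09763.
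\bibitem{YS} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. {\em NeurIPS}, 2019.
\bibitem{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\em Geom. Funct. Anal.} 23, 2013.
\bibitem{EAM} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. {\em IEEE Trans. Inf. Theory} 68, 2022.
\bibitem{EAMS} A.~El Alaoui, A.~Montanari and M.~Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. {\em FOCS}, 2022.
\bibitem{Ghio} D.~Ghio, Y.~Dandi, F.~Krzakala and L.~Zdeborov\'a. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. {\em PNAS} 121, 2024.
\bibitem{MS} D.~Mikulincer and Y.~Shenfeld. The Brownian transport map. {\em Probab. Theory Relat. Fields} 190, 2024.
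\bibitem{VK} A.~Yu.~Veretennikov and N.~V.~Krylov. On explicit formulas for solutions of stochastic equations. {\em Math. USSR Sbornik} 29, 1976.
\bibitem{BK} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
\bibitem{GR} Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.
\bibitem{CGMV} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109.
\bibitem{LS} Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.
\bibitem{HMRW} B.~Huang, S.~Mohanty, A.~Rajaraman and D.~X.~Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. {\em STOC}, 2025.
\bibitem{CE} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. {\em FOCS}, 2022.
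\bibitem{EKZ} R.~Eldan, F.~Koehler and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. {\em Probab. Theory Relat. Fields} 182, 2022.
\bibitem{DSS} J.~Ding, J.~Song and R.~Sun. A new correlation inequality for Ising models with external fields. {\em Probab. Theory Relat. Fields} 186, 2023.
\bibitem{AOV} N.~Anari, S.~Oveis Gharan and C.~Vinzant. Log-concave polynomials, I: entropy and a deterministic approximation algorithm for counting bases of matroids. {\em Duke Math. J.} 170, 2021.
\bibitem{Rio} E.~Rio. Upper bounds for minimal distances in the central limit theorem. {\em Ann. Inst. H. Poincar\'e Probab. Stat.} 45, 2009.
\bibitem{Shtarkov} Yu.~M.~Shtarkov. Universal sequential coding of single messages. {\em Probl. Inf. Transm.} 23, 1987.
\bibitem{Poon} C.-C.~Poon. Unique continuation for parabolic equations. {\em Comm. Partial Differential Equations} 21, 1996.
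\bibitem{KP} B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. {\em Ann. Fac. Sci. Toulouse Math.} 32, 2023.
\end{thebibliography}

\appendix

\section{Expansion of the data in the noise}
\label{app:main}

This Appendix proves Theorem~\ref{thm:main}. With $\beta=\frac12\log(2/\eps)$, we choose in this order
\begin{gather*}
\zeta=\frac{\eps}{8\beta},\qquad T=\lceil16\log(1/\zeta)\rceil,\qquad A=2\chi e^{12\chi T},\qquad K=\big\lceil A(1280\chi T/\zeta^2)^2\big\rceil,\\
\delta=K^{-2},\qquad R=TK^2,\qquad \eta=\delta^3e^{-\chi T}/64\,.
\end{gather*}
The integer $L$, of order $R/\zeta^2$, is fixed at the end. Then $\zeta<1/10$ and $\chi\delta\le1$. The numbers $R$, $L$ and $1/\eta$ are all $\eps^{-O(\chi)}$, so that $n\le m^{R(2+\log_2L)}\le m^\kappa$.

We write $\F_u$ for the completed filtration of $B$, $\E_u=\E[\,\cdot\,|\F_u]$ and $Q=Q_\delta$. For a random array $X$ let $\|X\|^2=\E|X|^2$, and for a function $f$ let $\|f\|_t=\|f(y_t)\|$. Functions may be vector valued. The rows of $\nabla f$ are then the gradients of the components.

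\subsection{One slice}

\begin{lemma}
\label{lem:cr}
Let $f$ be measurable and of polynomial growth, and let ${\rm Var}_uf=Q_u|f|^2-|Q_uf|^2$. For any $P$ and all $y$,
\begin{equation}
\label{eq:cr1}
u|\nabla Q_uf(y)|^2\le\big(1+u\|C(y)\|\big){\rm Var}_uf(y)\,.
\end{equation}
If $f$ is smooth and $\nabla f$ has polynomial growth, then also
\begin{equation}
\label{eq:cr2}
u|Q_u\nabla f(y)|^2\le{\rm Var}_uf(y)\,.
\end{equation}
\end{lemma}

\begin{proof}
Both are Cram\'er--Rao bounds. Let $\gamma_u$ be the density of $W_u$. The kernel of $Q_u$ is
\[
k(y,y')=e^{-mu/2}\,\frac{Z(y')}{Z(y)}\,\gamma_u(y'-y)\,.
\]
Take averages over $y'\sim k(y,\cdot)$. The vector $S=\nabla_y\log k=(y'-y)/u-b(y)$ has mean zero and covariance $I/u+C(y)$. The vector $S'=\nabla_{y'}\log k$ has mean zero, and its covariance is $\E[-\nabla^2_{y'}\log k]=I/u-\E C(y')$, which is at most $I/u$. For scalar $f$ we have $\nabla Q_uf=\E[(f-Q_uf)S]$ and $Q_u\nabla f=-\E[(f-Q_uf)S']$. Project on a unit vector, apply the Cauchy--Schwarz inequality, and sum over the components of $f$.
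\end{proof}

The next lemma is the only place where Eq.~(\ref{eq:path}) is used. It says that the gradient restricted to $\G$ can stand in for the true gradient.

\begin{lemma}
\label{lem:step}
Assume Eq.~(\ref{eq:path}). Let $f=Qf_0$ with $|f_0|\le M=e^{\chi T/2}$, and let $\psi=1_\G\nabla f$. For $\delta\le t\le T$,
\begin{align}
\big\|1_\G\nabla Qf-Q\psi\big\|_{t-\delta}&\le\chi\delta\,(2\|\psi\|_t+1)\,,\label{eq:step1}\\
\Big\|f(y_t)-Qf(y_{t-\delta})-\int_{t-\delta}^t\E_u[\psi(y_t)]\,dB_u\Big\|&\le\chi\delta^{3/2}(2\|\psi\|_t+1)\,.\label{eq:step2}
\end{align}
\end{lemma}

\begin{proof}
For $t-\delta\le u\le t$, the function $Q_{t-u}f=Q_{t-u+\delta}f_0$ is smooth with bounded derivatives. Let $V_u=\nabla Q_{t-u}f(y_u)$. By Eq.~(\ref{eq:cr1}), $|V_u|\le M'=M\sqrt{2/\delta}$ whenever $y_u\in\G$. In particular $|\psi|\le M'$.

Let $\tau=\inf\{u\ge t-\delta:y_u\notin\G\}$, so that $\Prob\{\tau<t\}\le\eta$. Fix $u<t$, and let $J_v$ solve $\dot J_v=C(y_v)J_v$ with $J_u=I$. Differentiating the backward equation $(\partial_v+b\cdot\nabla+\frac12\Delta)Q_{t-v}f=0$ in $y$ shows that $V_v$ has drift $-V_vC(y_v)$. Hence $V_vJ_v$ is a local martingale.

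The set $\G$ is closed. So on $\{\tau>u\}$ the path lies in $\G$ for $u\le v\le\tau\wedge t$. For these $v$ we have $|V_v|\le M'$, $\|J_v-I\|\le e^{\chi\delta}-1\le2\chi\delta$ and $\|J_v\|\le3$. Optional stopping gives $V_u=\E_u[V_{\tau\wedge t}J_{\tau\wedge t}]$ on $\{\tau>u\}$. Since $V_t=\psi(y_t)$ on $\{\tau\ge t\}$, we obtain
\[
\big|1_\G(y_u)V_u-\E_u\psi(y_t)\big|\le2\chi\delta\,\E_u|\psi(y_t)|+4M'\,\Prob\{\tau<t\,|\,\F_u\}\,.
\]
This also holds on $\{\tau\le u\}$, where the left side is at most $2M'$ and the conditional probability is one. Therefore
\begin{equation}
\label{eq:Vu}
\big\|1_\G(y_u)V_u-\E_u\psi(y_t)\big\|\le2\chi\delta\|\psi\|_t+6M\sqrt{\eta/\delta}\,.
\end{equation}
Our choice of $\eta$ gives $8M\sqrt{\eta/\delta}=\delta\le\chi\delta$. So the case $u=t-\delta$ proves Eq.~(\ref{eq:step1}).

By It\^o's formula, $f(y_t)-Qf(y_{t-\delta})=\int_{t-\delta}^tV_u\,dB_u$. The part of this integral where $y_u\notin\G$ has squared norm at most
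\[
\E\int_{\tau\wedge t}^t|V_u|^2du=\E\big|f(y_t)-\E_{\tau\wedge t}f(y_t)\big|^2\le4M^2\eta\,.
\]
On the remaining part use Eq.~(\ref{eq:Vu}) and It\^o's isometry. The left side of Eq.~(\ref{eq:step2}) is then at most $\sqrt\delta\,\big(2\chi\delta\|\psi\|_t+8M\sqrt{\eta/\delta}\big)$, as claimed.
\end{proof}

\subsection{The gradients stay bounded}

Fix $j$, and collect the functions of Eq.~(\ref{eq:rec}) into a vector $\phi_r$. With $\psi_r=1_\G\nabla\phi_r$, the recursion reads
\[
\phi_{r-1}=Qf_{r-1},\qquad f_{r-1}=(\phi_r,\sqrt\delta\,\psi_r)\,.
\]
Also $\phi_R=Qf_R$ with $f_R=b_j$, and $|f_R|\le1$. By Eq.~(\ref{eq:cr1}),
\[
|f_{r-1}|^2\le|Qf_r|^2+(1+\chi\delta){\rm Var}_\delta f_r\le(1+\chi\delta)\sup|f_r|^2 .
\]
Hence $|f_r|^2\le e^{\chi T}$ for all $r$, and Lemma~\ref{lem:step} applies to any set of components of $\phi_r$.

A superscript $k$, $\le k$ or $<k$ will select the components whose word has that number of letters. Define
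\[
E_r^k=\|\psi_r^{\le k}\|_{t_r}^2,\qquad v_r^k=\|\psi_r^k\|_{t_r}^2-\|Q\psi_r^k\|_{t_{r-1}}^2\ge0\,.
\]
Thus $v_r^k$ is the mean variance of $\psi_r^k(y_{t_r})$ given $\F_{t_{r-1}}$. We claim that, for every $k$,
\begin{equation}
\label{eq:energy}
\max_rE_r^k\le A,\qquad\sum_{r=1}^Rv_r^k\le A\,.
\end{equation}
By the recursion,
\[
E_{r-1}^k=\|1_\G\nabla Q\phi_r^{\le k}\|^2_{t_{r-1}}+\delta\,\|1_\G\nabla Q\psi_r^{<k}\|^2_{t_{r-1}}.
\]
By Eq.~(\ref{eq:step1}) and $\chi\delta\le1$, the first term is at most
\[
\Big(\|Q\psi_r^{\le k}\|_{t_{r-1}}+\chi\delta\big(2\sqrt{E_r^k}+1\big)\Big)^2\le E_r^k-\sum_{l\le k}v_r^l+\chi\delta\,(11E_r^k+4)\,.
\]
By Eq.~(\ref{eq:cr1}), the second term is at most $(1+\chi\delta)\sum_{l<k}v_r^l\le\sum_{l<k}v_r^l+\chi\delta E_r^k$. The variances with $l<k$ cancel in the sum: the gradient gained by longer words is paid for by the gradient that shorter words lose under averaging. We are left with
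\[
1+E_{r-1}^k+v_r^k\le(1+12\chi\delta)(1+E_r^k)\,.
\]
On $\G$ we have $|\nabla b_j|^2=(C^2)_{jj}\le\chi C_{jj}\le\chi$, so $1+E_R^k\le2\chi$. Iterating from $r=R$ down to $r=1$ gives Eq.~(\ref{eq:energy}).

\subsection{The expansion is accurate}

By Eq.~(\ref{eq:energy}), $\delta\sum_r\sum_{k<K}\|\psi_r^k\|_{t_r}^2\le TA$. We can therefore choose $k<K$ such that
\begin{equation}
\label{eq:pigeon}
\delta\sum_{r=1}^R\|\psi_r^k\|_{t_r}^2\le TA/K\,.
\end{equation}
For a random vector $\xi$ indexed by words in the slices after $r$, write $\langle\xi\rangle=\sum_\alpha\xi^\alpha g^\alpha$. If $\xi$ is $\F_{t_r}$-measurable, then $\|\langle\xi\rangle\|=\|\xi\|$. Let $X_r=\langle\phi_r^{\le k}(y_{t_r})\rangle$. Then $X_R=b_j(y_T)$, and $X_0$ is the part of $F_j(g)$ of degree at most $k$.

Put $\bar\psi_r=Q\psi_r(y_{t_{r-1}})$ and $\Delta B_r=\sqrt\delta\,g_r$. The recursion gives
\[
X_{r-1}=\big\langle Q\phi_r^{\le k}(y_{t_{r-1}})+\bar\psi_r^{<k}\Delta B_r\big\rangle .
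\]
Comparing with Eq.~(\ref{eq:step2}), we find
\[
X_r-X_{r-1}=\langle\xi_r\rangle+\langle\bar\psi_r^k\Delta B_r\rangle+\langle\rho_r\rangle,\qquad
\xi_r=\int_{t_{r-1}}^{t_r}\big(\E_u\psi_r^{\le k}(y_{t_r})-\bar\psi_r^{\le k}\big)\,dB_u\,,
\]
where $\rho_r$ is $\F_{t_r}$-measurable and $\|\rho_r\|\le3\chi\sqrt A\,\delta^{3/2}$. We sum the three terms over $r$ separately.

The variables $\langle\xi_r\rangle$ are mutually orthogonal. To see this, take $r<r'$ and condition on $\F_{t_{r'-1}}$ and on all $g_l$ with $l>r'$. Then $\langle\xi_r\rangle$ is an affine function of $g_{r'}$. But $\xi_{r'}$ is conditionally orthogonal to $1$ and to $g_{r'}$, because it is a stochastic integral whose integrand has conditional mean zero. Since $\|\xi_r\|^2\le\delta\sum_{l\le k}v_r^l$, Eq.~(\ref{eq:energy}) gives $\|\sum_r\langle\xi_r\rangle\|^2\le\delta KA=A/K$.

The variables $\langle\bar\psi_r^k\Delta B_r\rangle$ are mutually orthogonal too. For $r<r'$, a word in the $r^{\rm th}$ term can be correlated with a word in the $r'^{\,\rm th}$ term only if the two agree in the slices after $r'$. Both have exactly $k$ letters, so they must be equal. The coefficient of the first is then $\F_{t_{r'-1}}$-measurable, while that of the second has conditional mean zero. By Eq.~(\ref{eq:pigeon}), the sum of these variables has squared norm at most $TA/K$.

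The remainders add up to at most $3\chi T\sqrt A/K$ in norm. Altogether,
\begin{equation}
\label{eq:low}
\|X_R-X_0\|\le\lambda:=5\chi T\sqrt{A/K}\le\zeta^2/256\,.
\end{equation}

It remains to restore the words with more than $k$ letters. By Jensen's inequality and It\^o's isometry,
\[
\|\phi_{r-1}\|_{t_{r-1}}^2=\|Q\phi_r\|_{t_{r-1}}^2+\delta\|\bar\psi_r\|^2\le\Big\|Q\phi_r(y_{t_{r-1}})+\int_{t_{r-1}}^{t_r}\E_u\psi_r(y_{t_r})\,dB_u\Big\|^2 .
\]
So Eq.~(\ref{eq:step2}) gives $\|\phi_{r-1}\|_{t_{r-1}}\le\|\phi_r\|_{t_r}+3\chi\sqrt A\,\delta^{3/2}$. Summing over $r$,
\[
\|F_j(g)\|=|\phi_0(0)|\le\|X_R\|+\lambda\le2\,.
\]
The variables $X_0$ and $F_j(g)-X_0$ are orthogonal, and $\|F_j(g)\|-\|X_0\|\le2\lambda$. Hence $\|F_j(g)-X_0\|^2=\|F_j(g)\|^2-\|X_0\|^2\le8\lambda$. With Eq.~(\ref{eq:low}), this gives
\begin{equation}
\label{eq:gauss}
\|b_j(y_T)-F_j(g)\|\le4\sqrt\lambda\le\zeta/4\,.
\end{equation}

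\subsection{From Gaussian variables to spins}

The quantile coupling of a standard Gaussian with a normalised sum of $L$ independent uniform spins has mean square error at most $c_0/L$, for an absolute constant $c_0$~\cite{Rio}. Couple each $\tilde g_{r,i}$ to $g_{r,i}$ in this way. Then choose the spins $\sigma_{r,i,l}$ uniformly given their sum, with independent randomness for each $(r,i)$. The spins are independent and uniform. Since $\bx$ is a function of $B$, this defines a joint distribution $q(\bx,\bs)$ with the required marginals.

The differences $g^\alpha-\tilde g^\alpha$ are orthogonal for different words. Their squared norms are $2-2(\E\,g_{1,1}\tilde g_{1,1})^{|\alpha|}\le c_0R/L$. With $L=\lceil64c_0R/\zeta^2\rceil$ and $|\phi_0(0)|\le2$, we get $\|F_j(g)-F_j(\tilde g)\|\le\zeta/4$.

The posterior mean does at least as well as the estimate ${\rm sign}(y_{T,j})$. So $\|x_j-b_j(y_T)\|^2\le2e^{-T/2}\le\zeta^2/16$. Together with Eq.~(\ref{eq:gauss}), this yields
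\begin{equation}
\label{eq:final}
\|x_j-h_j(\bs)/\beta\|\le3\zeta/4\,.
\end{equation}
Finally, $-\log p(x_j|\bs,\theta)=\log(1+e^{-2x_jh_j})\le e^{-2\beta}+2|h_j-\beta x_j|$. Whenever $\|x_j-h_j/\beta\|\le\zeta$, the mean of this expression is at most $\eps/2+2\beta\zeta\le\eps$. This proves Theorem~\ref{thm:main}. \qed

\section{The size of an arbitrary fixed representation}
\label{app:lower}

We prove Theorem~\ref{thm:lower} by estimating in two ways the Shtarkov sum~\cite{Shtarkov}
\[
S=\sum_{\hat\bx}\sup_\theta p(\hat\bx|\theta)\,,
\]
where $\hat\bx$ runs over datasets of $N$ points.

A logistic unit can be written as $x_j={\rm sign}(h_j(\bs)+\omega_j)$, where the noise $\omega_j$ is independent of $\bs$ and its law does not depend on $\theta$. Draw the hidden states and the noises for $N$ samples. Then $S$ is at most the expected number of datasets that can be produced from them by varying $\theta$. For each $j$, the $N$ outputs are the signs of $N$ affine functions of $n+1$ parameters. By the Sauer--Shelah lemma there are at most $\sum_{i\le n+1}\binom Ni$ such patterns. Hence, if $\nu=N/(n+1)\ge1$,
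\begin{equation}
\label{eq:Sup}
\log S\le m(n+1)\log(e\nu)\le2mN/\sqrt\nu\,.
\end{equation}

Now split the visible layer into $k=\lfloor m/\ell\rfloor\ge m/(2\ell)$ independent blocks of $\ell=d+d'$ spins. Any remaining spins are uniform. In each block, the first $d$ spins $u$ are uniform. Given $u$, the other $d'$ spins are independent with mean vector $\mu\Phi(u)$, where $0<\mu\le1$ and $\Phi:\{\pm1\}^d\to\{\pm1\}^{d'}$ is a table. The entropy of a block is $\ell\log2-I$, with
\[
I=d'\left[\frac{1+\mu}2\log(1+\mu)+\frac{1-\mu}2\log(1-\mu)\right].
\]

Choose the $k$ tables independently and uniformly at random, and then draw $N=2^{d-1}$ samples. When a value of $u$ occurs in a block for the first time, the other spins of that block are uniform given the past. When it is repeated, their entropy is lower by at most $I$. The expected number of repetitions per block is at most $N^2/2^{d+1}=N/4$. So $H[\hat\bx]\ge N(m\log2-kI/4)$.

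Suppose that for each choice of tables there are weights $\theta$ with $D_{KL}\le\eps m$. Since $\sup_\theta p(\hat\bx|\theta)/S$ is a probability distribution, Gibbs' inequality gives
\[
H[\hat\bx]-\log S\le\E[-\log p(\hat\bx|\theta)]\le N(m\log2-kI+\eps m)\,.
\]
If $\eps\le I/(8\ell)$, it follows that $\log S\ge N(3kI/4-\eps m)\ge mNI/(4\ell)$. By Eq.~(\ref{eq:Sup}), $\nu\le(8\ell/I)^2$, and this also holds when $\nu<1$. Therefore
\begin{equation}
\label{eq:nlow}
n+1\ge2^{d-1}\left(\frac I{8\ell}\right)^2 .
\end{equation}

External fields keep the blocks independent, so it is enough to check Eq.~(\ref{eq:unif}) for one block.

For part (i), take $\mu=1$ and $d=d'=\lfloor\min(\chi,m)/2\rfloor$. If $d=0$ there is nothing to prove. Otherwise the susceptibility is at most $\ell\le\chi$, and $I/(8\ell)=(\log2)/16>1/24$. Eq.~(\ref{eq:nlow}) gives $n+1\ge2^{d-11}$.

For part (ii), take $\mu=1/2$, $d'=1$ and $d=\ell-1$, so that $I>1/8$. The density of a block with respect to the uniform distribution lies between $1/2$ and $3/2$. In any field, its density with respect to the corresponding product distribution is thus at most $3$, and so is its susceptibility. Eq.~(\ref{eq:nlow}) gives $n+1\ge2^{\ell-14}/\ell^2$. \qed

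\section{Analysis of the algorithm}
\label{app:train}

This Appendix proves Theorem~\ref{thm:train}. We assume Eq.~(\ref{eq:unif}) and keep the notation of Appendix~\ref{app:main}. All the functions below are smooth, with derivatives of polynomial growth, which justifies the integrations by parts.

\subsection{Polynomial approximation}

Let $\Pi_t$ be the orthogonal projection, for the norm $\|\cdot\|_t$, on polynomials of degree at most $D$. We need the following estimate, which is of the kind studied in Refs.~\cite{BK,GR}. The proof uses the frequency function of parabolic unique continuation~\cite{Poon}. A related monotonicity appears in Ref.~\cite{KP}.

\begin{lemma}
\label{lem:jackson}
For $t>0$, $\ \|f-\Pi_tf\|_t\le2e^{\chi t}\sqrt{t/(D+1)}\;\|\nabla f\|_t$.
\end{lemma}

\begin{proof}
We may take $f$ scalar and $\omega=f-\Pi_tf\neq0$. For $0<u\le t$ let $\omega_u=Q_{t-u}\omega$ and $U(u)=\|\omega_u\|_u^2$. Let $\Gamma=\E[(\nabla\omega_u\cdot C\nabla\omega_u)(y_u)]$. By It\^o's formula, with the drift found in the proof of Lemma~\ref{lem:step},
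\begin{equation}
\label{eq:U}
U'=\|\nabla\omega_u\|_u^2,\qquad U''=\|\nabla^2\omega_u\|_u^2-2\Gamma,\qquad\Gamma\le\chi U'.
\end{equation}
The density of $y_u$ is $e^{-mu/2}Z\gamma_u=e^{-\Psi}$, where $\nabla^2\Psi=I/u-C$. Let $\mathcal{L}=\Delta-\nabla\Psi\cdot\nabla$. Integration by parts gives $U'=-\E[\omega_u\mathcal{L}\omega_u]$ and Bochner's identity $\|\mathcal{L}\omega_u\|_u^2=\|\nabla^2\omega_u\|_u^2+U'/u-\Gamma$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:freq}
U'^2\le U\,\big(U''+U'/u+\chi U'\big)\,.
\end{equation}

Next we look at small $u$. The function $\hat\omega=e^{-mt/2}Z\omega$ is orthogonal in $L^2(\gamma_t)$ to polynomials of degree at most $D$. Let $\hat\omega_u=\gamma_{t-u}*\hat\omega$, so that $\omega_u=e^{mu/2}\hat\omega_u/Z$. If $a_k$ is the squared norm of the $k^{\rm th}$ Hermite component of $\hat\omega$, then $\int\hat\omega_u^2\gamma_u=\sum_{k>D}(u/t)^ka_k$. In particular $\omega_u\neq0$. It has mean zero, so both $U$ and $U'$ are positive. By Gaussian hypercontractivity, $\|\hat\omega_u\|_{L^4(\gamma_u)}\le\|\hat\omega_{3u}\|_{L^2(\gamma_{3u})}$ for $3u\le t$. Since $1/Z(y)\le e^{\sqrt m|y|}$, the Cauchy--Schwarz inequality gives
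\[
U(u)=e^{mu/2}\int\hat\omega_u^2Z^{-1}\gamma_u=O(u^{D+1})\qquad\hbox{as } u\to0\,.
\]

By Eq.~(\ref{eq:freq}), $ue^{\chi u}U'/U$ is non-decreasing. If it took a value $a<D+1$ at some $u_0$, then $U(u)\ge U(u_0)(u/u_0)^a$ for all $u<u_0$, a contradiction. Hence $U'\ge(D+1)e^{-\chi u}U/t$.

Eq.~(\ref{eq:U}) holds with $f$ in place of $\omega$ as well, and it gives $\|\nabla Q_{t-u}f\|_u\le e^{\chi(t-u)}\|\nabla f\|_t$. By It\^o's isometry,
\begin{align*}
U(t)=\E[(f\omega)(y_t)]&=\int_0^t\E\big[(\nabla Q_{t-u}f\cdot\nabla\omega_u)(y_u)\big]du\le\|\nabla f\|_t\int_0^te^{\chi(t-u)}\sqrt{U'}\,du\\
&\le\|\nabla f\|_t\,e^{\chi t}\sqrt{\frac t{D+1}}\int_0^t\frac{U'}{\sqrt U}\,du\,.
\end{align*}
The last integral equals $2\sqrt{U(t)}$, and the lemma follows.
\end{proof}

\subsection{Accuracy of the learned weights}

Suppose first that the algorithm uses exact averages over $P$. Let $\mathcal{T}f=Q(f,\sqrt\delta\,\nabla f)$. Then $\phi_{r-1}=\mathcal{T}\phi_r$, while $\tilde\phi_R=\Pi_T\phi_R$ and $\tilde\phi_{r-1}=\Pi_{t_{r-1}}\mathcal{T}\tilde\phi_r$. Here $\Pi_0$ is evaluation at $y=0$. By Eq.~(\ref{eq:cr2}), $\|\mathcal{T}f\|_{t_{r-1}}\le\|f\|_{t_r}$. So
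\[
\|\phi_{r-1}-\tilde\phi_{r-1}\|_{t_{r-1}}\le\|\phi_{r-1}-\Pi_{t_{r-1}}\phi_{r-1}\|_{t_{r-1}}+\|\phi_r-\tilde\phi_r\|_{t_r}\,.
\]
By Eq.~(\ref{eq:energy}), $\|\nabla\phi_r\|_{t_r}^2\le A$. Lemma~\ref{lem:jackson} now gives
\[
|\phi_0(0)-\tilde\phi_0|\le2Re^{\chi T}\sqrt{TA/(D+1)}\le\zeta/8
\]
for a suitable $D=\eps^{-O(\chi)}$.

We turn to the sampling error. Call a quantity {\em polynomial} if it is at most $m^{\eps^{-O(\chi)}}$. Let $z(y)$ be the vector of monomials of degree at most $D$. Each component of $\tilde\phi_0$ is a product of $O(R)$ matrices of polynomial size. These are fixed differentiation matrices, the averages
\[
\E[x_jz(y_T)],\qquad\E[z(y_{t_{r-1}})z(y_{t_r})^\top],\qquad\E[z(y_\delta)^\top],
\]
and the inverses of $G_r=\E[z(y_{t_r})z(y_{t_r})^\top]$ for $r\ge1$. After the Gaussian integration, each entry of these averages is the mean of an explicit function of $\bx$, bounded by $(2DT)^{O(D)}$.

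Given $\bx$, the vector $y_{t_r}$ is Gaussian with mean $t_r\bx$ and covariance $t_rI$. The orthonormal Hermite polynomials of this Gaussian, up to degree $D$, have coefficients bounded by $(2DT/\delta)^{O(D)}$. So the conditional version of $G_r$ is bounded below by an inverse polynomial multiple of the identity. It follows that $\|G_r^{-1}\|$ is polynomial for {\em every} distribution of $\bx$, including the empirical one.

Thus all factors have polynomial norm, and an error in the averages is amplified by at most a polynomial factor. By Hoeffding's inequality, polynomially many samples bring the resulting error in $\tilde\phi_0$ below $\zeta/8$ for all $j$, with probability at least $1-e^{-m}$. The number of operations is the number of samples times a polynomial. The monomials $\tilde g^\alpha$ are orthonormal, so Eq.~(\ref{eq:final}) shows that the learned fields $\hat h_j$ satisfy
\begin{equation}
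\label{eq:learned}
\|x_j-\hat h_j(\bs)/\beta\|\le\zeta\qquad\hbox{for every } j\,.
\end{equation}
As noted at the end of Appendix~\ref{app:main}, this implies Eq.~(\ref{eq:main}).

\subsection{Two machines}

Assume that Eq.~(\ref{eq:learned}) holds for both machines. Solve Eq.~(\ref{eq:sde}) for $P$ and for $P'$ with the same $B$, and use the same spins $\sigma$. Call the two paths $y_t,y_t'$ and the two data points $\bx,\bx'$.

By Girsanov's theorem, $\E\int_0^T|b(y_t)-b'(y_t)|^2dt$ is twice the Kullback--Leibler divergence between the laws of the two paths on $[0,T]$. Both laws are mixtures of Brownian motions with constant drift. By joint convexity of the divergence, applied to an optimal coupling of the drifts, this expectation is at most $4Tm\,\bar d(P,P')$. Since $b'$ is $\chi$-Lipschitz, Gronwall's inequality gives
\[
\E|y_T-y_T'|^2\le4T^2e^{2\chi T}m\,\bar d(P,P')\,.
\]
If $x_j\neq x_j'$, then $x_jy_{T,j}<T/2$, or $x_j'y_{T,j}'<T/2$, or $|y_{T,j}-y_{T,j}'|\ge T$. Each of the first two events has probability at most $e^{-T/8}/2$. Hence, when $\bar d(P,P')\le1/\kappa$,
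\[
\frac1m\sum_j\Prob\{x_j\neq x_j'\}\le e^{-T/8}+4e^{2\chi T}\bar d(P,P')\le2\zeta^2 .
\]
In each coordinate, the outputs of the two machines on the common state $\bs$ differ from $\bx$ and $\bx'$, respectively, with probability at most $\eps$. So a pair drawn from Eq.~(\ref{eq:joint}) differs in at most $(2\eps+2\zeta^2)m\le3\eps m$ coordinates on average. Finally, by Eq.~(\ref{eq:learned}),
\[
|\hat\theta-\hat\theta'|^2=\sum_j\|\hat h_j-\hat h_j'\|^2\le\beta^2\sum_j\big(\|x_j-x_j'\|+2\zeta\big)^2\le24\beta^2\zeta^2m\le\eps m\,.
\]
This completes the proof of Theorem~\ref{thm:train}. \qed

\end{document}
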